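\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\title{Single-stage Convex Relaxation for Feature Selection:\\ A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\by}{{\mathbf y}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bd}{{\mathbf d}}
\newcommand{\bh}{{\mathbf h}}
\newcommand{\br}{{\mathbf r}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bg}{{\mathbf g}}
\newcommand{\bff}{{\mathbf f}}
\newcommand{\rE}{{\mathbf E}}
\newcommand{\sgn}{{\mathrm{sgn}}}
\newcommand{\supp}{{\mathrm{supp}}}
\newcommand{\clip}{{\mathrm{clip}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}

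\begin{document}
\maketitle

\begin{abstract}
Under the restricted isometry property (RIP), Lasso is known to retain all $k$ relevant
features when their coefficients exceed the noise level by a factor $\sqrt{k}$. This factor is
a main motivation for multi-stage and nonconvex methods. We show that it can be lowered without
a second stage. If Gaussian noise of random variance is \emph{added} to the response, and the
regularization parameter is scaled with the total noise, then a factor $k^{1/3}$ suffices, and a
thresholded least squares refit recovers the support exactly. A fixed linear combination of two
Lasso fits needs only $k^{1/4}$. Both exponents are sharp, even against the whole regularization
path. We also find the sharp thresholds when no noise is added, and they show that the added
noise gains a power of $k$. For $T$ convex stages, the same idea lowers the known factor
$k^{1/(2T)}$ to $k^{1/(3T)}$.
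\end{abstract}

\section{Introduction}

Let $X$ be a fixed $n\times p$ matrix with columns $X_1,\ldots,X_p$, and suppose that we observe
\begin{equation}
\by = X\bar{\bw}+\epsilon , \label{eq:model}
\end{equation}
where $\epsilon$ is noise of level $\sigma$ and the target $\bar{\bw}\neq 0$ is sparse. We write
\[
\bar F=\supp(\bar{\bw}),\qquad k=|\bar F|,\qquad \beta=\min_{j\in\bar F}|\bar{\bw}_j| .
\]
The task is to find $\bar F$. The usual starting point is Lasso \cite{Tib96},
\begin{equation}
\hat{\bw}(\by,\lambda)\in\arg\min_{\bw\in\R^p}
\left[\frac1{2n}\|X\bw-\by\|_2^2+\lambda\|\bw\|_1\right], \label{eq:lasso}
\end{equation}
with $\lambda$ at least a constant multiple of the noise level $\lambda_0=\sigma\sqrt{\ln p/n}$.

Under RIP, Lasso may select irrelevant features, but it selects only $O(k)$ features in all, so
the irrelevant ones can be removed afterwards. Adaptive Lasso \cite{Zou06}, screen and clean
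\cite{WasRoe09} and least squares refitting \cite{BelChe13,JavMon13} can all be used in this way.
None of them can restore a feature that Lasso has dropped. For exact recovery they need the
\emph{screening property} $\bar F\subset\supp(\hat{\bw})$. The standard sufficient condition for
it is
\begin{equation}
\beta\ \geq\ C\sqrt{k}\,\lambda_0 , \label{eq:classical}
\end{equation}
which goes back to \cite{ZhaHua08,MeiYu09}; see also \cite{BuhGee11}. It is still the form in
which Lasso screening is used, for example in \cite{UemTan26}. Weaker requirements on $\beta$ are
known under further assumptions, such as mutual coherence \cite{Lounici08} or random signs
\cite{CanPla09}, and, for a different algorithm, when the design is drawn independently of the
target \cite{CLTZ26}. The analysis of refitting in \cite{JavMon13} assumes a generalized
irrepresentable condition, and its requirement on $\beta$ can be as large as
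(\ref{eq:classical}) under RIP.

T.~Zhang \cite{Zhang13}, following C.-H.~Zhang \cite{Zhang10}, calls the factor $\sqrt{k}$ the
bias of Lasso, and regards it as the cost of selecting features by post-processing a Lasso
solution. He removes it with $O(\ln k)$ stages of reweighted Lasso. When his procedure is stopped
after $T$ stages and thresholded, his analysis gives the factor $k^{1/(2T)}$. Later results that
reach the noise level under sparse eigenvalue or restricted convexity conditions also use a
growing number of convex programs \cite{FLSZ18} or a nonconvex program \cite{LohWai17}.

This paper asks whether the first stage really needs (\ref{eq:classical}). A Lasso coefficient can
certainly be wrong by $\sqrt{k}\lambda$. However, a feature is lost only when the error
\emph{cancels} its coefficient to within $O(\lambda)$. An error that overshoots gives the wrong
sign, and the feature stays in the model. We show that such cancellations cannot persist over a
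range of $\lambda$, provided that the noise is scaled together with $\lambda$.
Table~\ref{tab:main} lists the resulting thresholds. Its first row is the classical one. The other
two rows are, to our knowledge, new as upper bounds and as lower bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Lasso fits that are used & original response & noise added \\ \hline
one, at a prescribed $\lambda$ & $k^{1/2}\lambda_0$ & $k^{1/2}\lambda_0$\\ \hline
one, at a random $\lambda$ (or at the best $\lambda$)
 & $k^{1/3}\lambda_0+\sigma\sqrt{k/n}$ & $k^{1/3}\lambda_0$\\ \hline
two, at $\lambda$ and $2\lambda$ (or the whole path)
 & $k^{1/4}\lambda_0+\sigma\sqrt{k/n}$ & $k^{1/4}\lambda_0$\\ \hline
\end{tabular}
\caption{The order of $\beta$ that is necessary and sufficient, in the worst case over RIP designs
and targets, for the selected features to include $\bar F$ with a fixed high probability. The noise
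is Gaussian, and regularization parameters are at least a large constant times the noise level of
the response being fitted.}
\label{tab:main}
\end{table}

Several tools are borrowed. Adding noise to the response, and keeping an independent remainder
for refitting, comes from selective inference \cite{TiaTay18,RasYou23}. There its purpose is valid
inference, whereas here it improves the selection itself. Our two-fit estimator is a Richardson
extrapolation. Extrapolation in a regularization parameter appears in \cite{Meinshausen07,Bach21},
and extrapolation from noisier data is the idea of SIMEX \cite{CooSte94}. The potential function in
our main lemma is the Bregman distance of \cite{BurOsh04}. We also compare Lasso with its noiseless
version as in \cite{Geer18}, and with its large signal limit as in \cite{JavMon13,Bellec18}.

\section{Lasso with Rescaled Noise}

Fix $\sigma_0\in[0,\sigma]$, draw $\xi\sim N(0,I_n)$ independently of the data, and define
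\[
\by_t=\by+\sigma_0\sqrt{t^2-1}\;\xi,\qquad \hat{\bw}_t=\hat{\bw}(\by_t,t\lambda)\qquad(t\geq1).
\]
With $\sigma_0=0$, this is the ordinary Lasso path. With Gaussian noise and $\sigma_0=\sigma$, the
response $\by_t$ has noise level $t\sigma$, so the ratio of regularization to noise is the same for
all $t$. Intermediate values describe a user who has only a lower estimate of $\sigma$. We measure
the mismatch by
\[
\gamma=1-\sigma_0^2/\sigma^2\in[0,1].
\]

Figure~\ref{fig:proc} gives three procedures. Procedure A solves one Lasso problem. Procedure B
solves two, and neither depends on the solution of the other. Procedure C is a multi-stage version
of A. Like the capped-$L_1$ scheme of \cite{Zhang13}, it stops penalizing the features found so
far, but it does so for every selected feature, however small its estimate.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\linewidth}
{\bf Procedure A (one fit).}
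\begin{itemize}
\item Draw $1/t$ uniformly from $[1/4,1/2]$, and let $\hat S=\supp(\hat{\bw}_t)$.
\item Let $\hat{\bw}^A$ be the least squares fit of $\by-\sigma_0\xi/\sqrt{t^2-1}$ on the features
in $\hat S$.
\end{itemize}
{\bf Procedure B (two fits).} Let $\hat{\bw}^B=2\hat{\bw}_1-\hat{\bw}_2$.

\medskip
{\bf Procedure C ($T$ stages).} Let $\sigma_T=\sigma\sqrt{T+1}$ and
$\by^{(\ell)}=\by+\sigma_T(\xi^{(\ell)}-\bar\xi)$, where $\xi^{(0)},\ldots,\xi^{(T)}$ are
independent $N(0,I_n)$ vectors with average $\bar\xi$. Let $U_0=\emptyset$.
\begin{itemize}
\item For $\ell=1,\ldots,T$, draw new $t$ and $\xi$ as in Procedure A, and let $U_\ell$ be the union
of $U_{\ell-1}$ and the support of a minimizer of
\[
\frac1{2n}\big\|X\bw-\by^{(\ell)}-\sigma_T\sqrt{t^2-1}\,\xi\big\|_2^2
+t\lambda\sum_{j\notin U_{\ell-1}}|\bw_j| .
\]
\item Let $\hat{\bw}^C$ be the least squares fit of $\by^{(0)}$ on the features in $U_T$.
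\end{itemize}
Each procedure outputs the features whose final coefficient exceeds $\theta$ in absolute value.
\end{minipage}}
\caption{Feature selection by Lasso with rescaled noise}
\label{fig:proc}
\end{figure}

\section{Theoretical Analysis}

The noise has to be Gaussian only when we add to it.

\begin{assumption}\label{as:noise}
The $\epsilon_i$ are independent, and $\rE e^{x\epsilon_i}\leq e^{\sigma^2x^2/2}$ for all $x\in\R$,
where $\sigma>0$. If $\sigma_0>0$, then $\epsilon\sim N(0,\sigma^2I_n)$.
\end{assumption}

\begin{assumption}\label{as:rip}
There are $0<\rho_-\leq\rho_+$ and an integer $s\geq101\kappa k$, where $\kappa=\rho_+/\rho_-$,
such that
\[
\rho_-\|\bw\|_2^2\leq n^{-1}\|X\bw\|_2^2\leq\rho_+\|\bw\|_2^2
\qquad\text{whenever }\|\bw\|_0\leq s .
\]
\end{assumption}

This is a sparse eigenvalue condition of the kind used in \cite{ZhaHua08,Zhang13}, with larger
constants that we have not tried to optimize. It holds if the restricted isometry constant of order
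$202k$ is at most $1/3$. Given $\eta\in(0,1)$, we take
\begin{equation}
\lambda\geq4\sigma\sqrt{\frac{2\rho_+\ln(12p/\eta)}{n}},
\qquad\text{and we set}\qquad
b=9\kappa\sigma\,\frac{\sqrt{k}+\sqrt{\ln(6/\eta)}}{\sqrt{n\rho_-}} . \label{eq:lambda}
\end{equation}
Note that $b$ does not involve $\ln p$.

The classical argument bounds the $2$-norm error of Lasso on $\bar F$ by
$1.8\sqrt{k}\lambda/\rho_-$ (Lemma~\ref{lem:basic} below), and concludes that no larger coefficient
is set to zero. This gives (\ref{eq:classical}). Our first result improves on it.

\begin{theorem}\label{thm:one}
Let Assumptions~\ref{as:noise} and~\ref{as:rip} and (\ref{eq:lambda}) hold. Let
$\theta=\lambda/(3\rho_-)+\gamma b$, and assume that $\beta>2\theta$. With probability at least
\[
1-\eta-k\left(\frac{10\lambda}{\rho_-\beta}\right)^3 ,
\]
we have $\bar F\subset\hat S$, $|\hat S|\leq4\kappa k$ and
$\|\hat{\bw}^A-\bar{\bw}\|_\infty\leq\theta$, and Procedure A outputs $\bar F$.
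\end{theorem}

For fixed $\rho_\pm$ and $\eta$, the requirement is
$\beta\geq C(k^{1/3}\lambda_0+\gamma\sigma\sqrt{k/n})$. With $\gamma=1$, it says that the ordinary
Lasso, at most values of $\lambda$ in an interval $[\lambda_1,2\lambda_1]$, does not need the
factor $\sqrt{\ln p}$ in the $\sqrt{k}$ term of (\ref{eq:classical}). With $\gamma=0$, that term
disappears. It is not necessary to know $\sigma$ exactly, since $\gamma\leq k^{-1/6}$ gives the same
order.

A second fit lowers the exponent again, and makes the refit unnecessary.

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:noise} and~\ref{as:rip} and (\ref{eq:lambda}) hold. With probability at
least $1-\eta$,
\[
\|\hat{\bw}^B-\bar{\bw}\|_\infty\leq
\frac{22\sqrt{k}\,\lambda^2}{\rho_-^2\,\beta}+\frac{\lambda}{\rho_-}+\gamma b .
\]
On this event, Procedure B with $\theta=4k^{1/4}\lambda/\rho_-+\gamma b$ outputs $\bar F$ if
$\beta>2\theta$.
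\end{theorem}

In Lemma~8 of \cite{Zhang13}, each stage multiplies the number of badly estimated features by
$O((\lambda/\beta)^2)$ when the capping threshold is of order $\beta$. Our argument replaces this
square by a cube at every stage.

\begin{theorem}\label{thm:multi}
Let $\epsilon\sim N(0,\sigma^2I_n)$, and let Assumption~\ref{as:rip} hold with
$s\geq(101+4T)\kappa k$. Take $\lambda\geq4\sigma_T\sqrt{2\rho_+\ln(2(T+1)p/\eta)/n}$ and
$\theta=\lambda/(4\rho_-)$. Then Procedure C outputs $\bar F$ with probability at least
\[
1-\eta-k\left(\frac{10\lambda}{\rho_-\beta}\right)^{3T}.
\]
\end{theorem}

Thus $\beta\geq C_Tk^{1/(3T)}\lambda_0$ is enough for each fixed $T$. The theorem is meant for few
stages, because $\lambda$ carries a factor $\sqrt{T+1}$. When $T$ is of order $\ln k$, the result of
\cite{Zhang13} already reaches the noise level.

The last theorem shows that no entry of Table~\ref{tab:main} can be improved, even for designs that
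are nearly orthogonal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$, and for each $\delta\in(0,1)$ there are $c>0$ and $k_0$, with the
following property. Let $k\geq k_0$, $n=p\geq2k$, $\eta\in(0,1)$, and
$\lambda_1\geq\lambda_*\geq C\sigma\sqrt{\ln(k/\eta)/n}$. For each of (a)--(d), there are a design
with all eigenvalues of $X^\top X/n$ in $[1-\delta,1+\delta]$ and a target with $k$ nonzero
coefficients such that, for every $t\geq1$, the statement holds with probability at least $1-\eta$.
Here $S_\lambda=\supp(\hat{\bw}(\by',\lambda))$ and $\by'\sim N(X\bar{\bw},t^2\sigma^2I_n)$.
\begin{itemize}
\item[(a)] $\beta\geq ck^{1/2}\lambda_1$, and $\bar F\not\subset S_{\lambda_1}$ if
$\lambda_1\geq t\lambda_*$.
\item[(b)] $\beta\geq ck^{1/3}\lambda_*$, and $\bar F\not\subset S_\lambda$ for all
$\lambda\geq t\lambda_*$.
\item[(c)] $\beta\geq ck^{1/4}\lambda_*$, and one fixed element of $\bar F$, which does not depend on
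$t$, lies outside $\bigcup_{\lambda\geq t\lambda_*}S_\lambda$.
\item[(d)] $\beta\geq c\sigma\sqrt{k/n}$, and if $t=1$, one fixed element of $\bar F$ lies outside
$\bigcup_{\lambda\geq\lambda_*}S_\lambda$.
\end{itemize}
\end{theorem}

Part (a) is the familiar effect of shrinkage, and is included for comparison. Parts (b)--(d) hold
for all $\lambda$ at once, so they apply to any data-driven tuning rule in this range. In the example
of (d), with $k$ much larger than $(\ln p)^3$, there is a feature that Lasso never selects from the
original response, but does select with high probability once the response is made noisier.

The restrictions in Theorem~\ref{thm:lower} are mild. The designs are block diagonal, with a block of
size $2k$ and a multiple of the identity, and Lasso separates over the blocks. The second block can
be replaced by any RIP matrix, so the failures also occur with $n$ of order $k\ln p$. Moreover, if
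$p$ is a large enough power of $k/\eta$, we may take $\lambda_*=\lambda_0$. For $\lambda<t\lambda_0$,
the identity block alone contributes at least $p^{1/2-o(1)}$ false selections with high probability,
so the fits that are not covered are far from sparse.

\section{An Illustrative Example}

The following calculation explains the exponent $1/3$; the formal constructions are in
Section~\ref{sec:lower}. Suppose that there is no noise and that $q$ features have very large
positive coefficients. One more feature has coefficient $\beta$. Let the inverse of $X^\top X/n$ be
the identity, except for entries $\mu/q$ linking this feature to the other $q$. The design is well
conditioned as long as $\mu\leq\sqrt{q}/2$. The Lasso estimate of the last coefficient is
\[
\sgn(\beta-\mu\lambda)\,(|\beta-\mu\lambda|-\lambda)_+ .
\]
Its error can be of order $\sqrt{q}\lambda$. But for $\mu>1$ it vanishes only when
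$\beta/(\mu+1)\leq\lambda\leq\beta/(\mu-1)$, an interval of relative length about $2/\mu$.

To lose some feature at every $\lambda\in[\lambda_0,2\lambda_0]$ when $\beta=M\lambda_0$, we
therefore need about $M$ such features, with different slopes $\mu_i$ of order $M$. Good conditioning
requires $\sum_i\mu_i^2=O(q)$, that is, $M^3=O(k)$.

The term $\sigma\sqrt{k/n}$ has another origin. An irrelevant feature with $|\mu_i|=1$ is on the
verge of entering the model at every $\lambda$. It responds to noise of one sign only, so its
estimate has a mean of order $\sigma/\sqrt{n}$. Order $k$ such features can shift another coefficient
by $\sigma\sqrt{k/n}$. This shift does not change with $\lambda$, so a cancellation that it causes
cannot be broken by varying $\lambda$ alone. It is broken by varying the noise level.

\section{Proofs}

We divide $X$, all responses and all noise vectors by $\sqrt{n}$, and put $\nu=\sigma/\sqrt{n}$. The
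loss in (\ref{eq:lasso}) becomes $\frac12\|X\bw-\by\|^2$, where $\|\cdot\|$ is the $2$-norm. Let $P_S$
be the projection on the span of $\{X_j:j\in S\}$, and let $P_S^\perp=I-P_S$. The residual
$\br=\by-X\hat{\bw}$ of a Lasso solution satisfies
\[
X^\top\br=\lambda\bz,\qquad \bz\in\partial\|\hat{\bw}\|_1 .
\]
It is the Euclidean projection of $\by$ on $\{\br:\|X^\top\br\|_\infty\leq\lambda\}$; see
\cite{TibTay12}. Hence $\br$ and $X\hat{\bw}$ are unique and are $1$-Lipschitz functions of $\by$.

\subsection{Auxiliary lemmas}

In this subsection Assumption~\ref{as:rip} holds and the regularization parameter is fixed at
$\lambda$. We call $\be\in\R^n$ \emph{small} if $\|X^\top\be\|_\infty\leq\lambda/4$. We call a
response \emph{regular} if it equals $X\bv+\be$ with $\supp(\bv)\subset\bar F$ and $\be$ small. The
first lemma is standard (compare \cite{ZhaHua08,BelChe13}), and we prove it to fix the constants.

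\begin{lemma}\label{lem:basic}
For a regular response $X\bv+\be$, the solution $\hat{\bw}$ is unique, and $\bd=\hat{\bw}-\bv$
satisfies
\[
\|X\bd\|\leq1.5\lambda\sqrt{k/\rho_-},\qquad
\|\bd_{\bar F}\|\leq1.8\lambda\sqrt{k}/\rho_-,\qquad
\|\hat{\bw}\|_0\leq4\kappa k .
\]
On the set of regular responses, $\hat{\bw}$ is $\rho_-^{-1/2}$-Lipschitz.
\end{lemma}
\begin{proof}
The optimality condition gives
\[
\|X\bd\|^2=\bd^\top X^\top\be-\lambda\bd^\top\bz
\leq\tfrac54\lambda\|\bd_{\bar F}\|_1-\tfrac34\lambda\|\bd_{\bar F^c}\|_1 .
\]
Thus $\|X\bd\|^2\leq\frac54\lambda\sqrt{k}\|\bd_{\bar F}\|$ and
$\|\bd_{\bar F^c}\|_1\leq\frac53\sqrt{k}\|\bd_{\bar F}\|$. Split $\bar F^c$ into blocks
$J_1,J_2,\ldots$ of size $s-k\geq100\kappa k$, in decreasing order of $|\bd_j|$. Then
$\sum_{i\geq2}\|\bd_{J_i}\|\leq\|\bd_{\bar F^c}\|_1/\sqrt{s-k}$, so
\[
\|X\bd\|\geq\sqrt{\rho_-}\|\bd_{\bar F\cup J_1}\|-\sqrt{\rho_+}\sum_{i\geq2}\|\bd_{J_i}\|
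\geq\tfrac56\sqrt{\rho_-}\|\bd_{\bar F}\| .
\]
The first two bounds follow.

If $|\bz_j|=1$, then $|X_j^\top X\bd|\geq3\lambda/4$. A set $J$ of at most $s$ such indices therefore
satisfies $|J|(3\lambda/4)^2\leq\rho_+\|X\bd\|^2$, which gives $|J|\leq4\kappa k<s$. So there are at
most $4\kappa k$ such indices in all. Every solution is supported on them and their columns are
independent, so the solution is unique. Finally, the difference of the solutions for two regular
responses has at most $8\kappa k\leq s$ nonzero entries, and $X\hat{\bw}$ is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $\by(\tau)$ be a Lipschitz curve of regular responses, with residuals $\br(\tau)$ and supports
$S(\tau)$. Then $\br'(\tau)=P_{S(\tau)}^\perp\by'(\tau)$ for almost every $\tau$.
\end{lemma}
\begin{proof}
Both $\br$ and $\hat{\bw}$ are Lipschitz in $\tau$. The derivative of a Lipschitz function vanishes
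almost everywhere on its zero set. Hence, for almost every $\tau$, the vector $\by'-\br'=X\hat{\bw}'$
lies in the span of the columns in $S(\tau)$. For $j\in S(\tau)$, the function $X_j^\top\br$ is
constant near $\tau$, so $\br'$ is orthogonal to this span.
\end{proof}

The next lemma is the main step. It uses a nonnegative potential that starts at
$O(k\lambda^3/\beta)$ and decreases at a rate of order $\beta^2$ for each missing feature.

\begin{lemma}\label{lem:key}
Let $\be$ be small, and let $a:[1/4,1/2]\to[0,1]$ be continuously differentiable. Let $S(\tau)$ be
the support of the solution for $\by(\tau)=\tau X\bar{\bw}+a(\tau)\be$. If
$|a'(\tau)|\,\|P_{S(\tau)\cup\bar F}\be\|\leq\sqrt{\rho_-}\beta/2$ for all $\tau$, then
\[
4\int_{1/4}^{1/2}|\bar F\setminus S(\tau)|\,d\tau\leq k\left(\frac{10\lambda}{\rho_-\beta}\right)^3 .
\]
\end{lemma}
\begin{proof}
Define
\[
D(\tau)=\lambda\|\bar{\bw}\|_1-(X\bar{\bw})^\top\br(\tau)
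=\lambda\sum_{j\in\bar F}\big(|\bar{\bw}_j|-\bar{\bw}_j\bz_j(\tau)\big)\geq0 .
\]
At $\tau=1/4$, let $\bd=\hat{\bw}-\bar{\bw}/4$. The $j$th term of the sum is zero if $\hat{\bw}_j$ has
the sign of $\bar{\bw}_j$. Otherwise $|\bd_j|\geq|\bar{\bw}_j|/4$, and the term is at most
$2|\bar{\bw}_j|\leq2\bar{\bw}_j^2/\beta\leq32\bd_j^2/\beta$. By Lemma~\ref{lem:basic},
\begin{equation}
D(1/4)\leq104\,k\lambda^3/(\rho_-^2\beta). \label{eq:D}
\end{equation}

Let $S=S(\tau)$ and $\bff=P_S^\perp X\bar{\bw}$. By Lemma~\ref{lem:deriv},
\[
D'(\tau)=-\|\bff\|^2-a'(\tau)\,\bff^\top\be
\]
almost everywhere. We can write $\bff=X\bv$, where $\bv$ is supported on $S\cup\bar F$ and agrees with
$\bar{\bw}$ on $\bar F\setminus S$. Since $|S\cup\bar F|\leq s$, this gives
$\|\bff\|^2\geq\rho_-\beta^2|\bar F\setminus S|$. If $\bar F\subset S$, then $\bff=0$. If not, then
$\|\bff\|\geq\sqrt{\rho_-}\beta$, and so
$|a'\bff^\top\be|\leq|a'|\,\|\bff\|\,\|P_{S\cup\bar F}\be\|\leq\|\bff\|^2/2$. In both cases
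\[
D'(\tau)\leq-\tfrac12\rho_-\beta^2|\bar F\setminus S(\tau)| .
\]
Integrate, and use (\ref{eq:D}), $D(1/2)\geq0$ and $8\cdot104\leq10^3$.
\end{proof}

When $\gamma>0$ we must verify the hypothesis of Lemma~\ref{lem:key}. A union bound over supports
would cost a factor $\sqrt{\ln p}$. We avoid it by comparison with the noiseless path, extending the
argument of \cite[Corollary~8.2]{Geer18}.

\begin{lemma}\label{lem:noise}
Let $\epsilon$ satisfy Assumption~\ref{as:noise}, let (\ref{eq:lambda}) hold, and fix $\bv$ with
$\supp(\bv)\subset\bar F$. With probability at least $1-\eta/2$, the vector $\epsilon$ is small and,
for all $\tau\in[1/4,1/2]$ and $a\in[0,1]$, the support $S$ of the solution for
$\tau X\bv+a\epsilon$ satisfies $\|P_{S\cup\bar F}\epsilon\|\leq\sqrt{\rho_-}\,b$.
\end{lemma}
\begin{proof}
Let $\bw^0(\tau)$, $\br^0(\tau)$ and $\bz^0(\tau)$ belong to the response $\tau X\bv$.
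Lemma~\ref{lem:basic} gives $\|\br^0\|\leq1.5\lambda\sqrt{k/\rho_-}$. By Lemma~\ref{lem:deriv}, the
derivative of $\br^0$ is a projection of $\br^0/\tau$, so its norm is at most
$6\lambda\sqrt{k/\rho_-}$. For $|J|\leq s$, Minkowski's inequality now gives
\[
\Big(\sum_{j\in J}\sup_\tau|X_j^\top\br^0(\tau)|^2\Big)^{1/2}
\leq\|X_J^\top\br^0(1/4)\|+\int_{1/4}^{1/2}\|X_J^\top(\br^0)'\|\,d\tau\leq3\lambda\sqrt{\kappa k}.
\]
As $36\kappa k<s$, the deterministic set $B=\bar F\cup\{j:\sup_\tau|\bz^0_j(\tau)|>1/2\}$ has at most
$37\kappa k$ elements. Each of the events
\[
\|X^\top\epsilon\|_\infty\leq\lambda/4,\qquad
\|X^\top P_B^\perp\epsilon\|_\infty\leq\lambda/4,\qquad
\|P_B\epsilon\|\leq N:=\nu\big(\sqrt{37\kappa k}+\sqrt{2\ln(6/\eta)}\big)
\]
fails with probability at most $\eta/6$. For the first two, use the sub-Gaussian tail bound and a
union bound. For the third, use the inequality of \cite{HKZ12}: if $P$ is a projection of rank $m$,
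then $\|P\epsilon\|^2\leq\nu^2(m+2\sqrt{mx}+2x)$ with probability at least $1-e^{-x}$. Assume that all
three events hold.

Let $\hat{\bw},\br,\bz$ belong to $\tau X\bv+a\epsilon$, and let $\bh=\hat{\bw}-\bw^0(\tau)$. Outside
$B$ we have $\bw^0_j=0$ and $|\bz_j^0|\leq1/2$. Inside $B$, the subdifferential is monotone. Therefore
\[
(X\bh)^\top(a\epsilon-X\bh)=\lambda\bh^\top(\bz-\bz^0)\geq\tfrac\lambda2\|\bh_{B^c}\|_1
\geq a(X\bh)^\top P_B^\perp\epsilon .
\]
Thus $\|X\bh\|^2\leq a(X\bh)^\top P_B\epsilon$, which implies $\|aP_B\epsilon-X\bh\|\leq N$.

For $j\in S\setminus B$, we have $|X_j^\top(a\epsilon-X\bh)|=\lambda|\bz_j-\bz_j^0|\geq\lambda/2$, and
hence $|X_j^\top(aP_B\epsilon-X\bh)|\geq\lambda/4$. It follows that
$|S\setminus B|(\lambda/4)^2\leq\rho_+N^2$. Since $|S\cup B|\leq41\kappa k\leq s$,
\[
\|P_{S\cup B}P_B^\perp\epsilon\|^2\leq\rho_-^{-1}\|X_{S\setminus B}^\top P_B^\perp\epsilon\|^2
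\leq\rho_-^{-1}|S\setminus B|(\lambda/4)^2\leq\kappa N^2 .
\]
So $\|P_{S\cup\bar F}\epsilon\|^2\leq\|P_{S\cup B}\epsilon\|^2\leq2\kappa N^2\leq\rho_-b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Put $\tau=1/t$ and $a(\tau)=\sqrt{1-\gamma+\gamma\tau^2}$. Then $\tau\leq a\leq1$, and
$a'=\gamma\tau/a\in[0,\gamma]$. Define $\tilde\epsilon=\tau(\by_t-X\bar{\bw})/a(\tau)$. By homogeneity,
\begin{equation}
\hat{\bw}_t=t\,\hat{\bw}\big(\tau X\bar{\bw}+a(\tau)\tilde\epsilon,\ \lambda\big). \label{eq:scale}
\end{equation}
If $\sigma_0=0$, then $\tilde\epsilon=\epsilon$. Otherwise $\tilde\epsilon\sim N(0,\nu^2I)$ conditionally
on $\tau$. In both cases $\tilde\epsilon$ has the law of $\epsilon$ and is independent of $\tau$.

Condition on a value of $\tilde\epsilon$ in the event of Lemma~\ref{lem:noise} for $\bv=\bar{\bw}$. Then
$|\hat S|\leq4\kappa k$. Since $\gamma b\leq\beta/2$, Lemma~\ref{lem:key} applies. By Markov's
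inequality in $\tau$, the conditional probability of $\bar F\not\subset\hat S$ is at most
$k(10\lambda/(\rho_-\beta))^3$.

It remains to analyze the refit. Its response is $X\bar{\bw}+a'(\tau)\tilde\epsilon+\epsilon^\circ$,
where $\epsilon^\circ=0$ if $\sigma_0=0$. If $\sigma_0>0$, condition on $t$. The noise in this response
then has covariance at most $\frac43\nu^2I$, and its covariance with $\tilde\epsilon$ is
$(\gamma\tau/a)\nu^2I=a'\nu^2I$. Hence $\epsilon^\circ$ is Gaussian, independent of $\tilde\epsilon$ and
of $\hat S$, and has covariance at most $\frac43\nu^2I$. When $\bar F\subset\hat S$, the error of the
refit on $\hat S$ is
\[
(X_{\hat S}^\top X_{\hat S})^{-1}X_{\hat S}^\top\big(a'(\tau)\tilde\epsilon+\epsilon^\circ\big).
\]
The first part has norm at most $\gamma\|P_{\hat S}\tilde\epsilon\|/\sqrt{\rho_-}\leq\gamma b$. Each
entry of the second part is conditionally Gaussian with variance at most $4\nu^2/(3\rho_-)$. So, except
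with probability $\eta/6$, all these entries are at most
$\nu\sqrt{8\ln(12p/\eta)/(3\rho_-)}\leq\lambda/(3\rho_-)$ in absolute value. This gives
$\|\hat{\bw}^A-\bar{\bw}\|_\infty\leq\theta<\beta/2$, and thresholding returns $\bar F$.

\subsection{Proof of Theorem~\ref{thm:two}}

Fix $K$ with $K\beta>1.8\lambda\sqrt{k}/\rho_-$. For small $\be$, define
\[
\bu(\be)=\hat{\bw}(KX\bar{\bw}+\be,\lambda)-K\bar{\bw}.
\]
By Lemma~\ref{lem:basic}, the solution here has the signs of $\bar{\bw}$ on $\bar F$, and $\bu$ is
$\rho_-^{-1/2}$-Lipschitz.

Apply (\ref{eq:scale}) at $t=1$ and $t=2$. The noise vectors on its right side are $\be_1=\epsilon$ and
$\be_2=a\tilde\epsilon$, where $a=\sqrt{1-3\gamma/4}\geq1-\gamma/2$. Except with probability
$\eta/2+\eta/6$, the vector $\epsilon$ is in the event of Lemma~\ref{lem:noise} for $\bv=2K\bar{\bw}$,
and $\tilde\epsilon$ is small. Assume that this is so.

For $t=1,2$, let $\bd^t=(\hat{\bw}_t-\bar{\bw})/t$ and $\bh^t=\bd^t-\bu(\be_t)$. Let $\bz$ and
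$\tilde{\bz}$ be the subgradients for the responses $X\bar{\bw}/t+\be_t$ and $KX\bar{\bw}+\be_t$.
Subtracting the optimality conditions gives $X^\top X\bh^t=-\lambda(\bz-\tilde{\bz})$. For
$j\notin\bar F$, monotonicity gives $\bh^t_j(\bz_j-\tilde{\bz}_j)\geq0$. For $j\in\bar F$, we have
$\bz_j=\tilde{\bz}_j$ unless $|\bd^t_j|\geq\beta/t$, so $|\bz_j-\tilde{\bz}_j|\leq2t|\bd^t_j|/\beta$. Since
$\|\bh^t\|_0\leq9\kappa k\leq s$,
\[
\rho_-\|\bh^t\|^2\leq\|X\bh^t\|^2\leq\frac{2t\lambda}{\beta}\|\bh^t\|\,\|\bd^t_{\bar F}\|,
\qquad\text{and so}\qquad
\|\bh^t\|\leq\frac{3.6\,t\sqrt{k}\lambda^2}{\rho_-^2\beta}.
\]
Now decompose the error as
\[
\hat{\bw}^B-\bar{\bw}=2(\bd^1-\bd^2)
=2(\bh^1-\bh^2)+2\big[\bu(\epsilon)-\bu(a\epsilon)\big]+2\big[\bu(a\epsilon)-\bu(a\tilde\epsilon)\big].
\]
The first term has norm at most $21.6\sqrt{k}\lambda^2/(\rho_-^2\beta)$.

For the second term, Lemma~\ref{lem:deriv} shows that the derivative of $x\mapsto X\bu(x\epsilon)$ is
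$P_S\epsilon$, where $S$ is the current support. Its norm is at most $\sqrt{\rho_-}b$ by
Lemma~\ref{lem:noise}. Since $\bu(\epsilon)-\bu(a\epsilon)$ is $s$-sparse, the second term has norm at
most $2(1-a)b\leq\gamma b$.

The third term is zero if $\sigma_0=0$. Otherwise, extend each coordinate $\bu_j$ to a
$\rho_-^{-1/2}$-Lipschitz function on $\R^n$. The vectors $a\epsilon$ and $a\tilde\epsilon$ have the same
Gaussian law, so $\bu_j(a\epsilon)$ and $\bu_j(a\tilde\epsilon)$ have the same mean. By Gaussian
concentration, except with probability $\eta/3$, all $2p$ of these variables are within
$\nu\sqrt{2\ln(12p/\eta)/\rho_-}\leq\lambda/(4\rho_-)$ of their means. The third term then has sup-norm
at most $\lambda/\rho_-$.

This proves the error bound. If $\beta>2\theta\geq8k^{1/4}\lambda/\rho_-$, the bound is at most
$(22/8+1)k^{1/4}\lambda/\rho_-+\gamma b\leq\theta$, and thresholding returns $\bar F$.

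\subsection{Proof of Theorem~\ref{thm:multi}}

Let $\nu_T=\sigma_T/\sqrt{n}$. A covariance computation shows that $\by^{(0)},\ldots,\by^{(T)}$ are
independent $N(X\bar{\bw},\nu_T^2I)$ vectors. Put $m_\ell=|\bar F\setminus U_\ell|$ and
$\pi=(10\lambda/(\rho_-\beta))^3$. We may assume that $\pi<1$, so that $\beta>2\theta$.

Condition on the stages before $\ell$, and suppose that $U=U_{\ell-1}$ has at most $4(\ell-1)\kappa k$
elements. Minimize over the unpenalized coefficients and rescale as in (\ref{eq:scale}). Stage $\ell$
then becomes a Lasso problem with parameter $\lambda$, design $\tilde X=P_U^\perp X_{U^c}$, and response
$\tau\tilde X\bar{\bw}_{U^c}+\be$, where $\be\sim N(0,\nu_T^2I)$ is independent of $\tau$. Since
$\|\tilde X\bv\|=\min_{\bu}\|X_{U^c}\bv-X_U\bu\|$, the matrix $\tilde X$ satisfies
Assumption~\ref{as:rip} with the same $\rho_\pm$ at order $s-|U|\geq101\kappa k$.

Call the stage good if $\|\tilde X^\top\be\|_\infty\leq\lambda/4$. This fails with probability at most
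$\eta/(T+1)$. A good stage adds at most $4\kappa m_{\ell-1}\leq4\kappa k$ features by
Lemma~\ref{lem:basic} (none if $m_{\ell-1}=0$), which maintains the bound on $|U|$. Lemma~\ref{lem:key}
with $a\equiv1$ and sparsity $m_{\ell-1}$ shows that the conditional expectation of
$m_\ell\,I(\text{stage $\ell$ is good})$ is at most $\pi m_{\ell-1}$. By induction,
\[
\rE\big[m_T\,I(\text{all stages are good})\big]\leq k\pi^T .
\]
Suppose that all stages are good and $m_T=0$. Then $\bar F\subset U_T$ and $|U_T|\leq s$. As $\by^{(0)}$
is independent of the stages, each entry of $\hat{\bw}^C-\bar{\bw}$ is conditionally a centered Gaussian
with variance at most $\nu_T^2/\rho_-$. So $\|\hat{\bw}^C-\bar{\bw}\|_\infty\leq\theta$ except with
probability $\eta/(T+1)$. Adding the failure probabilities proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\paragraph{The design.}
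We use disjoint index sets $Q$ and $R$ and one more index $*$, with at most $2k$ indices in all. The
target equals a common value $\beta_R\geq0$ on $R$, and is zero outside $Q\cup R\cup\{*\}$. Its smallest
nonzero magnitude $\beta$ is attained on $R\cup\{*\}$. On $Q$ it equals $4k\Lambda$, where
$\Lambda=4k\beta$. We choose $q=|Q|$ so that there are exactly $k$ nonzero coefficients. In every case
below, $q\geq k/2$ once $k\geq k_0$.

Given slopes $\mu=(\mu_i)_{i\in R\cup\{*\}}$ and $\omega\geq0$, let $E$ be the symmetric matrix with
\[
E_{ij}=\mu_i/q\quad(i\in R\cup\{*\},\ j\in Q),\qquad E_{*i}=\omega\quad(i\in R),
\]
and with all other entries zero. Our choices will satisfy
\begin{equation}
\|E\|\leq\|\mu\|/\sqrt{q}+\omega\sqrt{|R|}\leq\delta/2 . \label{eq:E}
\end{equation}
Let $X=(I+E)^{-1/2}$. The eigenvalues of $X^\top X$ then lie in $[1-\delta,1+\delta]$.

We have $X^{-1}\by'=\bar{\bw}+t\nu\bg$ with $\bg\sim N(0,I+E)$. Each $\bg_j$ is standard normal, and
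those with $j\in R$ are independent. Write $\alpha=t\nu/\lambda$, so that $\lambda\geq t\lambda_*$ means
\[
\alpha\leq\alpha_*:=\nu/\lambda_*\leq1\big/\big(C\sqrt{\ln(k/\eta)}\big).
\]
The optimality condition reads $\hat{\bw}_j/\lambda+\bz_j=x_j$, where
\[
x_j=\bar{\bw}_j/\lambda+\alpha\bg_j-(E\bz)_j .
\]
Thus $\bz_j=\clip(x_j):=\max(-1,\min(1,x_j))$, and $\hat{\bw}_j=0$ exactly when $|x_j|\leq1$. With
$\zeta=q^{-1}\sum_{j\in Q}\bz_j\in[-1,1]$, we have
\begin{equation}
x_i=\frac{\beta_R}{\lambda}+\alpha\bg_i-\mu_i\zeta-\omega\bz_*\quad(i\in R),\qquad
x_*=\frac{\bar{\bw}_*}{\lambda}+\alpha\bg_*-\mu_*\zeta-\omega\sum_{i\in R}\clip(x_i). \label{eq:x}
\end{equation}

\paragraph{The noise event.}
Define $\Phi(x,\alpha,\zeta)=\omega\sum_{i\in R}\clip(x+\alpha\bg_i-\mu_i\zeta)$, and let $\bar\Phi$ be
its expectation at fixed arguments. We claim that for large $C$, with probability at least $1-\eta$,
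\begin{equation}
\max_{j\in Q\cup R\cup\{*\}}\alpha_*|\bg_j|\leq\tfrac14,\qquad
|\Phi-\bar\Phi|\leq\tfrac14\quad\text{on }[0,k]\times[0,\alpha_*]\times[-1,1]. \label{eq:event}
\end{equation}
The first bound fails with probability at most $4k\exp(-1/(32\alpha_*^2))$. When it holds, $\Phi$ and
$\bar\Phi$ are $k^2$-Lipschitz in each of $x$, $\alpha/\alpha_*$ and $\zeta$. It is then enough to have
$|\Phi-\bar\Phi|\leq1/8$ on a grid of $O(k^7)$ points. By (\ref{eq:E}), $\Phi$ is an
$\alpha_*$-Lipschitz function of $\bg_R$, so each grid point fails with probability at most
$2\exp(-1/(128\alpha_*^2))$. A union bound proves the claim.

From now on assume (\ref{eq:event}) and $\lambda\geq t\lambda_*$. If $\lambda\leq\Lambda$, then
$x_j\geq4k-1/4-\sqrt{2k}>1$ for $j\in Q$. Hence
\[
\zeta=1\qquad\text{whenever }\lambda\leq\Lambda .
\]
Dropping $\omega\bz_*$ from the $x_i$ changes the expression for $x_*$ in (\ref{eq:x}) by at most
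$\omega^2|R|\leq1/4$. Therefore, if $\beta_R/\lambda\leq k$,
\begin{equation}
\hat{\bw}_*=0\quad\text{whenever}\quad|M|\leq\tfrac14,\qquad\text{where }
M=\bar{\bw}_*/\lambda-\mu_*\zeta-\bar\Phi(\beta_R/\lambda,\alpha,\zeta). \label{eq:M}
\end{equation}

\paragraph{Part (a).}
Take $\omega=\mu_*=\bar{\bw}_*=0$. Let $R$ consist of one index $i$, with $\mu_i=\delta\sqrt{k}/4$, and let
$\beta=\beta_R=\mu_i\lambda_1$. Then (\ref{eq:E}) holds. At $\lambda=\lambda_1\leq\Lambda$ we get
$x_i=\alpha\bg_i$, so $\hat{\bw}_i=0$.

\paragraph{Part (b).}
Again take $\omega=\mu_*=\bar{\bw}_*=0$. Let $m=\lfloor(\delta^2k/8)^{1/3}\rfloor$, label $R$ by
$0,\ldots,m$, and set
\[
\mu_i=i,\qquad\beta=\beta_R=m\lambda_* .
\]
Since $\|\mu\|^2\leq m^3\leq\delta^2q/4$, (\ref{eq:E}) holds. If $\lambda\leq\Lambda$, let $i$ be an
integer nearest to $\beta/\lambda\in(0,m]$. Then $|x_i|\leq1/2+1/4$. If $\lambda>\Lambda$, then
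$|x_0|\leq\beta/\Lambda+1/4\leq1$. In either case an element of $R\subset\bar F$ is not selected.

\paragraph{Part (c).}
Let $m=\lfloor(\delta\sqrt{k}/10)^{1/2}\rfloor\geq2$, label $R$ by $-m^2,\ldots,m^2$, and set
\[
\mu_i=\frac im,\qquad\mu_*=0,\qquad\omega=\frac{\delta}{8m},\qquad
\beta_R=\frac{m\lambda_*}2,\qquad\bar{\bw}_*=\beta=\frac{\delta\beta_R}4 .
\]
Here $|R|\leq3m^2$ and $\|\mu\|\leq\sqrt3m^2$, so both terms in (\ref{eq:E}) are at most $\delta/4$.
Consider the odd function $\psi(x)=\omega\sum_{i\in R}\clip(x-i/m)$. When $mx$ is not an integer,
$\psi'(x)$ is $\omega$ times the number of $i\in R$ with $|mx-i|<m$. This number is at most $2m$, and
equals $2m$ if $|x|\leq m-1$. So $\psi$ is $(\delta/4)$-Lipschitz, and $\psi(x)=\delta x/4$ for
$|x|\leq m-1$.

Let $x=\beta_R/\lambda\leq m/2$, so that $\psi(x)=\beta/\lambda$. If $\lambda\leq\Lambda$, then, with $g$
standard normal,
\[
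|M|=|\psi(x)-\rE\,\psi(x+\alpha g)|\leq\delta\alpha/4\leq1/4 .
\]
If $\lambda>\Lambda$, we use that $\bar\Phi(0,\alpha,\zeta)=0$ for every $\zeta$, by the symmetry
$i\mapsto-i$. It gives
\[
|M|\leq\beta/\lambda+\omega|R|x\leq(1+1.5m)\beta/\Lambda\leq1/4 .
\]
By (\ref{eq:M}), the feature $*$ is never selected.

\paragraph{Part (d).}
Let $|R|=m=\lfloor\delta^2k/64\rfloor$, and set
\[
\beta_R=0,\qquad\mu_i=-1\ \ (i\in R),\qquad\omega=\frac{\delta}{4\sqrt{m}},\qquad\mu_*=-\omega m,\qquad
\bar{\bw}_*=-\beta=-\frac{\omega m\nu}{\sqrt{2\pi}} .
\]
Then $\|\mu\|^2\leq2m\leq\delta^2q/16$, so (\ref{eq:E}) holds, and $\beta\geq c\nu\sqrt{k}$. Since $t=1$, we
have $\beta/\lambda=\omega m\alpha/\sqrt{2\pi}$, and therefore
\[
M=\omega m\Big[\zeta-\rE\,\clip(\zeta+\alpha g)-\alpha/\sqrt{2\pi}\Big],
\]
where the expectation is over $g$ only. Let $g_-=\max(-g,0)$, whose mean is $1/\sqrt{2\pi}$. If
$\lambda\leq\Lambda$, then $\zeta=1$ and $1-\clip(1+\alpha g)=\min(\alpha g_-,2)$. Hence
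\[
|M|=\omega m\,\rE(\alpha g_--2)_+\leq\sqrt{k}\,e^{-2/\alpha_*^2}\leq1/4 .
\]
If $\lambda>\Lambda$, then $|\zeta-\rE\,\clip(\zeta+\alpha g)|\leq\alpha\rE|g|=2\alpha/\sqrt{2\pi}$, so
$|M|\leq3\beta/\Lambda\leq1/4$. By (\ref{eq:M}), the feature $*$ is never selected. This completes the
proof.

\section{Discussion}

The factor $\sqrt{k}$ describes how far a Lasso coefficient can be from its target, but it overstates
how strong a feature must be to stay in the model. Two effects can remove a strong feature. The first
is shrinkage. Above $k^{1/3}\lambda_0$ it does so only for a small fraction of regularization
parameters, and above $k^{1/4}\lambda_0$ it cannot remove the same feature at both $\lambda$ and
$2\lambda$. The second is the one-sided response of irrelevant features to noise. It can hide a
coefficient of order $\sigma\sqrt{k/n}$ along the whole path, and adding noise overcomes it.

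Two questions remain open here. We have shown that the exponent $1/(3T)$ is sharp only for $T=1$. Also,
the gain from added noise uses the Gaussian law and an approximate value of $\sigma$. We do not know
whether some other randomization of a single Lasso problem attains $k^{1/3}\lambda_0$ for all
sub-Gaussian noise.

\end{document}
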